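# How Many Cox Landmarks Can Be Calibrated? Feasibility Thresholds and Bias Limits for MEC-Cox with Gaussian-Type Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Externally controlled survival studies reweight a control cohort to resemble a treated cohort. The MEC-Cox estimator of Lee, Kwon and Kim (2026) does this by exactly balancing predicted survival probabilities at $L$ landmark times, and its theory keeps $L$ fixed. We determine how far $L$ can grow when the predictions come from a Cox model, both cohorts have size of order $n$, and their covariate densities are within constant factors of a fixed Gaussian density. Let $\sigma$ be the standard deviation of the linear predictor under that Gaussian law. Suppose that the fitted baseline cumulative hazards $s_1,\dots,s_L$ at the landmarks are distinct and stay in a compact subset of $(0,\infty)$. For a single Cox fit, nonnegative balancing weights cease to exist at the sharp threshold
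$$2\sum_{\ell=1}^L 1/s_\ell\sim\exp\{\sigma\sqrt{2\log n}-\sigma^2\}.$$
For the cross-fitted estimator with quantile landmarks and a correct Cox model, the threshold has the same order. Thus no positive power of $n$ is an admissible number of landmarks. With the true Cox predictions and marginal proportional hazards, the worst-case population bias left by a wrong propensity score is $\exp\{-(1+o(1))(\log L)^2/(2\sigma^2)\}$. The best placement of the landmarks reduces it to $\exp\{-\Theta(L^{2/3})\}$.

## 1. Introduction

When a trial has no concurrent control arm, its patients are often compared with a reweighted external cohort. Calibration chooses the weights so that selected functions of the covariates have equal means in the two cohorts (Deville and Särndal, 1992). In model calibration these functions are outcome predictions (Wu and Sitter, 2001). Lee, Kwon and Kim (2026) use this principle to estimate the marginal hazard ratio in the treated population. Their estimator, MEC-Cox, adjusts propensity-score weights until predicted control survival is balanced at $L$ landmark times, and then fits a weighted Cox regression.

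Their consistency theorem fixes $L$, assumes that the calibration equations can be solved, and requires a consistent propensity score. They leave the relation to double robustness open. The natural way to strengthen the method is to add landmarks, since balance at all times would match the whole predicted survival curve. This raises two questions: how many landmarks can be balanced, and how much bias do they remove?

Existing theory does not answer either question. Zhao and Percival (2017) prove that entropy-balancing weights exist for a fixed number of constraints. Chan, Yam and Zhang (2016) and Wang and Zubizarreta (2020) let that number grow as a small power of $n$, under regularity conditions on the basis. For a fixed target, Hayakawa, Lyons and Oberhauser (2023) determine the sample size needed for feasibility from the Tukey depth, up to a factor of the dimension. Here the target is random, the depth is not known, and a factor $L$ in the sample size changes the threshold constant. For hazard ratios, Gabriel et al. (2024) show that weighting an adjusted Cox model is not doubly robust. Luo et al. (2025) and Xu et al. (2026) obtain double robustness by augmenting the estimating equation. We know of no earlier feasibility threshold or sharp bias rate for Cox landmark calibration.

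In this paper, we answer both questions for Gaussian-type covariates. Theorem 1 gives the feasibility threshold for a single Cox fit, with its exact constant. Theorem 2 gives the threshold for the cross-fitted estimator up to a constant factor. Theorem 3 gives matching upper and lower bounds, on the logarithmic scale, for the worst-case population bias. For landmarks in a fixed time range, feasibility and a worst-case bias of order $n^{-1/2}$ together confine $L$ to
$$(1-o(1))\,\sigma\sqrt{\log n}\le\log L\le(1+o(1))\,\sigma\sqrt{2\log n}.\tag{1}$$
Inside this range, a within-fold version of the estimator is root-$n$ consistent without a consistent propensity score.

Several ideas in the proofs come from approximation theory. The passage from a sampling inequality to positive quadrature weights follows Mhaskar, Narcowich and Ward (2001). That weighted polynomials live on a finite range is a principle of Mhaskar and Saff (1985). Blaschke products are a standard tool for exponential sums (Borwein and Erdélyi, 1995). Geometric nodes go back to Newman (1964), and squared Blaschke products are used for quadrature lower bounds, as in Andersson (1980).

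Section 2 describes the setting. Section 3 treats feasibility, Section 4 treats bias, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Landmark Calibration in Externally Controlled Survival Studies

### 2.1 Setting and assumptions

**Observed data.** There are $n$ external controls, indexed by $\mathcal I_0$, and $n_1\asymp n$ trial patients, indexed by $\mathcal I_1$. Patients are independent, and identically distributed within each cohort. Each has covariates $X\in\mathbb R^M$, with $M$ fixed, and a right-censored event time. We write $\mathbb E_0$ and $\mathbb E_1$ for expectations in the two cohorts.

**Assumptions.** Each result states which of the following it uses.

***A1. Gaussian-type covariates.*** In each cohort, the ratio of the density of $X$ to the $N(0,I_M)$ density is bounded above and away from zero.

***A2. Cox model under control.*** In both cohorts, the potential control event time satisfies
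$$\Pr(T^0>t\mid X)=\exp\{-\Lambda(t)e^{\beta^\top X}\},\qquad \sigma=|\beta|>0,$$
with $\Lambda$ continuous and strictly increasing. We measure time so that $\Lambda(t)=t$, which does not affect rank-based procedures. Follow-up ends at $\tau<\infty$. Within each cohort, censoring is independent of covariates and event times. Its survival functions $G_0,G_1$ are positive and absolutely continuous on $[0,\tau]$.

***A3. Marginal proportional hazards.*** In the trial population, the marginal hazard under treatment is $e^{\theta_{ATT}}$ times the marginal hazard under control.

A1 holds whenever the pooled covariates are standard Gaussian and the propensity score is bounded away from zero and one. The first simulation scenario of Lee, Kwon and Kim (2026) satisfies A1, and also A2 once follow-up is truncated at a finite time.

### 2.2 The calibration problem

**Constraints.** Let $\widehat S_i(t)$ be the predicted control survival of patient $i$. After division by $n_1$, the MEC-Cox weights satisfy
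$$w_i\ge0,\qquad \sum_{i\in\mathcal I_0}w_i=1,\qquad \sum_{i\in\mathcal I_0}w_i\widehat S_i(t_\ell)=\frac1{n_1}\sum_{j\in\mathcal I_1}\widehat S_j(t_\ell),\quad \ell\le L.\tag{2}$$
The method selects the positive solution closest to the baseline weights in a Bregman divergence. If (2) has no solution, the estimator is undefined for every generator and every propensity-score model.

**Predictions.** With a *single fit*, $\widehat S_i(t_\ell)=e^{-s_\ell R_i}$. Here $R_i=\exp(\widehat\beta^\top X_i)$ is the fitted relative risk and $s_\ell=\widehat\Lambda(t_\ell)$ is the *level* of the landmark.

With *cross-fitting*, each cohort is split at random into $K\ge2$ folds whose sizes differ by at most one. For patient $i$ in fold $k$,
$$\widehat S_i(t_\ell)=e^{-s_{k\ell}R_i},\qquad R_i=\exp\{X_i^\top\widehat\beta^{(-k)}\},\qquad s_{k\ell}=\widehat\Lambda^{(-k)}(t_\ell).$$
These are the Cox and Breslow estimators from the controls outside fold $k$.

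**Quantile rule.** Lee, Kwon and Kim place landmarks at empirical quantiles of the observed control event times, with probabilities equally spaced from 0.1 to 0.9. We call this the *quantile rule* for any $L$, and write $Q$ for the corresponding population quantile function.

## 3. Feasibility of Calibration with Many Landmarks

### 3.1 A sharp threshold for a single Cox fit

The threshold compares a quantity determined by the landmarks with one determined by the sample size:
$$\mathcal M=2\sum_{\ell=1}^L\frac1{s_\ell},\qquad r_n=\exp\{\sigma\sqrt{2\log n}-\sigma^2\}.$$

**Theorem 1.** *Assume A1, and fix $\sigma>0$, $0<a<b$ and $\epsilon\in(0,1)$. Let $\widehat\beta$ and the distinct levels $s_1,\dots,s_L\in[a,b]$ be computed from the controls and from any auxiliary data independent of both cohorts. Suppose that $|\widehat\beta|=\sigma+o_p\{(\log n)^{-1/2}\}$. Then the following hold with probability tending to one.*

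*(i) If $\mathcal M\le(1-\epsilon)r_n$, then (2) has a solution with $1/(Cn)\le w_i\le C/n$ for a constant $C$. This remains true if the levels are only required to lie in $[(\log n)^2/r_n,\,b]$.*

*(ii) If $\mathcal M\ge(1+\epsilon)r_n$, then (2) has no solution.*

The theorem does not require the Cox model to be correct. To interpret it, note that the landmark functions resolve the distribution of relative risk up to the value $\mathcal M$ and are almost blind beyond it. The value $r_n$ is where the sample thins to about one patient per unit of relative risk. Calibration fails once the landmarks reach that sparse region. The largest observed risk is about $e^{\sigma^2}r_n$, so failure occurs within the range of the data, even when the two cohorts have the same covariate distribution.

Under A2 and the quantile rule, the threshold corresponds to
$$L_n^*=r_n\Big/\Big\{\frac52\int_{0.1}^{0.9}\frac{du}{Q(u)}\Big\}$$
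landmarks. This number exceeds every power of $\log n$ and is smaller than every positive power of $n$.

### 3.2 The cross-fitted estimator

Under cross-fitting, each fold has its own levels, but (2) pools the folds. Imbalances in different folds might therefore cancel. The next theorem shows that this gains at most a constant factor.

**Theorem 2.** *Assume A1 and A2. Fix $K\ge2$ and $\epsilon\in(0,1)$, and use cross-fitting with the quantile rule. There is a constant $C$ for which the following hold with probability tending to one.*

*(i) If $L\le(1-\epsilon)L_n^*$, then (2) has a solution with $1/(Cn)\le w_i\le C/n$.*

*(ii) If $L\ge CL_n^*$, then (2) has no solution.*

The reason is that differences between Breslow estimators are rough in time, whereas the imbalance within each fold is an analytic function of the level. Cancellation at many landmarks then forces almost exact balance within each fold, up to an additive constant.

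## 4. Bias under a Misspecified Propensity Score

### 4.1 Worst-case population bias

We now use the true predictions, so that $R=e^{\beta^\top X}$ and $s_\ell=t_\ell$. Call a function $w(X)\ge0$ *calibrated* if
$$\mathbb E_0w=1,\qquad \mathbb E_0(we^{-s_\ell R})=\mathbb E_1e^{-s_\ell R},\quad\ell\le L.\tag{3}$$
Let $\theta(w)$ be the root of the population Cox score with control weights $w$, giving the two cohorts equal total mass as MEC-Cox does. Define
$$\mathcal B(s_1,\dots,s_L)=\sup\{|\theta(w)-\theta_{ATT}|:w\text{ is calibrated}\}.$$
Let $q(X)$ be the true density ratio of trial to control covariates.

**Theorem 3.** *Assume A1–A3 and fix $0<a<b\le\tau$.*

*(i) As $L\to\infty$, uniformly over distinct levels in $[a,b]$,*
$$\mathcal B=\exp\Big\{-(1+o(1))\frac{(\log L)^2}{2\sigma^2}\Big\}.$$

*(ii) There are constants $c,C>0$ such that, for large $L$, the infimum of $\mathcal B$ over all levels in $(0,\tau]$ lies between $\exp(-CL^{2/3})$ and $\exp(-cL^{2/3})$.*

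*(iii) Suppose each landmark equation in (3) may be violated by $\varepsilon$. For any number of levels in $[a,b]$, the worst-case bias as $\varepsilon\to0$ is at least*
$$\exp\Big\{-(1+o(1))\frac{(\log\log(1/\varepsilon))^2}{2\sigma^2}\Big\}.$$

*All the lower bounds are attained by weights with $q/2\le w\le3q/2$.*

The upper bounds cover every generator and every baseline weight for which population calibration has a solution. The lower bounds in (i) and (ii) also apply to every generator, because a baseline weight that is already calibrated is its own Bregman projection.

Part (iii) shows the cost of avoiding Theorems 1 and 2 through approximate balance. With any polynomial tolerance $\varepsilon=n^{-A}$, the constraints permit a bias that decays more slowly than every power of $n$.

### 4.2 The usable range of landmarks

By Theorem 3(i), $\mathcal B=O(n^{-1/2})$ requires the left inequality in (1). Theorems 1 and 2 require the right one. The interior of this range can be used.

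**Corollary 4.** *Assume A1–A3 and fix $K\ge2$ and $\epsilon\in(0,1)$. Impose (2) separately in each fold, with the Cox fit and levels computed from the other folds. Choose the nonnegative solution closest in Euclidean distance to baseline weights $d_i$ that use no outcomes and satisfy $\sum_i d_i^2=O_p(1/n)$. Combine the folds in proportion to their trial sizes. Then the weighted Cox estimator satisfies $\widehat\theta-\theta_{ATT}=O_p(n^{-1/2})$ under either of the following choices.*

*(i) The quantile rule, with $\exp\{(\sigma+\epsilon)\sqrt{\log n}\}\le L\le(1-\epsilon)L_n^*$.*

*(ii) For a fixed $b\ge\tau$, any $\lceil3\log n\rceil$ distinct levels in each interval $(2^{-i}b,2^{1-i}b]$, $1\le i\le m$, where $2^m\asymp\exp(1.2\,\sigma\sqrt{\log n})$.*

Uniform baseline weights are allowed, so no propensity-score model is needed. Choice (ii) uses only $O\{(\log n)^{3/2}\}$ levels. By Theorem 3(ii), no placement of landmarks in $(0,\tau]$ achieves $\mathcal B=O(n^{-1/2})$ with a smaller order.

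## 5. Discussion

We have determined how far the fixed-dimensional Cox landmark basis of MEC-Cox can be enlarged under Gaussian-type covariates. Both ends of the range (1) are set by high-risk patients. Most of them fail before the first quantile landmark, so their contribution is recovered only by extrapolation in time. Too few landmarks leave them unbalanced, and too many require matching them almost individually. Earlier landmarks control the bias with far fewer constraints.

Several questions remain. First, we have not found the exact constant for pooled cross-fitting. Second, Corollary 4 uses within-fold balance and the quadratic generator, and we have not proved it for pooled Kullback–Leibler calibration. Third, other covariate tails and other learners, such as survival forests, may have different thresholds. Finally, the feasibility results are asymptotic and concern exact balance. They do not imply that the five or twenty landmarks used by Lee, Kwon and Kim (2026) were infeasible in their data.

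## Appendix A. Proofs of the Main Results

### A.1 Notation and cited tools

**Notation.** Positive constants $c,C$ may change from line to line and do not depend on $n$ or $L$. Inequalities are asserted for large $n$, or large $L$ in Section A.4. We write $\|f\|_J$ for the supremum norm on $J$ and $\|f\|_2$ for the norm in $L^2(0,\infty)$.

Put $N=r_n$, so that $N=n^{o(1)}$ and $\log n=O(\log^2N)$. Let $\Pi$ be the law of $e^{\sigma Z}$ for standard normal $Z$, and let $p$ be its density. Completing the square gives, for fixed $\kappa>0$,
$$np(\kappa N)\asymp N^{-(\log\kappa)/\sigma^2},\qquad np(1/N)=N^2\,np(N)\asymp N^2.\tag{4}$$

**Cited tools.** We use five known results.

***T1. Markov and Remez inequalities*** (Borwein and Erdélyi, 1995, Section 5.1). If $P$ has degree at most $D\ge1$ and $J$ is an interval, then $\|P'\|_J\le2D^2\|P\|_J/|J|$. Consequently $\|P\|_J\le8D^2|J|^{-1}\int_J|P|$. For measurable $J'\subset J$,
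$$\|P\|_J\le T_D(2|J|/|J'|-1)\,\|P\|_{J'},$$
where $T_D$ is the Chebyshev polynomial. The factor is at most $8^D$ if $|J'|\ge|J|/2$. It stays bounded as $D\to\infty$ if $|J\setminus J'|=O(|J|/D^2)$.

***T2. Relative deviations*** (Vapnik, 1998, Chapter 4). For a class of fixed VC dimension, with probability tending to one, every set of probability $\pi$ has empirical frequency within $C\{(\pi\log n/n)^{1/2}+\log n/n\}$ of $\pi$. We apply this to all slabs and half-spaces in $\mathbb R^M$.

***T3. Kolmogorov–Rogozin inequality*** (Rogozin, 1961). If $Z_1,\dots,Z_n$ are i.i.d. and $\Pr(|Z_1-t|>\lambda)\ge\pi$ for every $t$, then $\Pr(|\sum_jZ_j|\le\lambda)\le C(n\pi)^{-1/2}$.

***T4. Breslow expansion*** (Tsiatis, 1981; Lopuhaä and Nane, 2013). Under A1 and A2, a fit on $n$ controls satisfies $\widehat\beta-\beta=O_p(n^{-1/2})$. Uniformly on compact subsets of $[0,\tau)$,
$$\widehat\Lambda(t)-t=n^{-1}\sum_i\psi_i(t)+(\widehat\beta-\beta)^\top\chi(t)+O_p(n^{-3/4}).$$
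Here $\chi$ is deterministic and Lipschitz, and
$$\psi_i(t)=\int_0^t\frac{d\mathcal N_i(u)-e^{\beta^\top X_i}\mathcal Y_i(u)\,du}{\mathbb E_0\{e^{\beta^\top X}\mathcal Y(u)\}},$$
with $\mathcal N_i$ and $\mathcal Y_i$ the counting and at-risk processes. In particular, $\psi_i$ is a martingale, its supremum has all moments, and its increment over an interval $J$ has variance of order $|J|$.

***T5. Yurinskii's coupling*** (Pollard, 2002, Section 10.4). Let $V_i$ be independent centered vectors in $\mathbb R^L$, and put $\rho=L\delta^{-3}\sum_i\mathbb E|V_i|^3$. There is a centered Gaussian vector $Z$ with the covariance of $\sum_iV_i$ such that
$$\Pr\Big(\Big|\sum_iV_i-Z\Big|>3\delta\Big)\le C\rho(1+|\log\rho|/L).$$

### A.2 Proof of Theorem 1

In this subsection we define $p$, $\Pi$ and $N$ with $|\widehat\beta|$ in place of $\sigma$. This changes $N$ by a factor $1+o_p(1)$, which is absorbed by reducing $\epsilon$. All estimates are uniform for $\sigma$ in compact subsets of $(0,\infty)$. We work on the event in T2 for both cohorts.

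**Bounds for exponential sums.** Let $\mathcal E$ be the real span of the functions $x\mapsto e^{-s_\ell x}$, and put
$$B(z)=\prod_{\ell=1}^L\frac{s_\ell-z}{s_\ell+z}.$$
Since $|s-z|^2/|s+z|^2=1-4s\operatorname{Re}z/|s+z|^2$,
$$|B(z)|\le\exp\Big\{-2\operatorname{Re}z\sum_\ell\frac{s_\ell}{|s_\ell+z|^2}\Big\}.\tag{5}$$
Let $f\in\mathcal E$ have Laplace transform $F$. Then $F(-z)/B(-z)$ is the Laplace transform of another element of $\mathcal E$. That element has the same $L^2$ norm, because $|B|=1$ on the imaginary axis. Cauchy–Schwarz therefore gives
$$|F(z)|\le|B(z)|\,\|f\|_2\big/\sqrt{2|\operatorname{Re}z|},\qquad\operatorname{Re}z<0.\tag{6}$$

**Lemma 5.** *Let $0<s_\ell\le b$ and let $f\in\mathcal E$ have $\|f\|_2=1$.*

*(a) If $\varrho\ge2b$ and $\varrho^2x\ge8bL$, then $|f(x+\zeta)|\le C\sqrt\varrho\,e^{\varrho|\zeta|}$ for all complex $\zeta$. Hence, for $j\ge1$, the $j$th Taylor coefficient of $f$ at $x$ is at most $C\sqrt\varrho\,(e\varrho/j)^j$ in modulus.*

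*(b) Let $0<\delta\le1/2$, $\eta=\delta\min_\ell s_\ell$ and $\mathcal M_\delta=\mathcal M/(1-\delta)^2$. Then $|f(x)|\le C\eta^{-1/2}e^{-\eta(x-\mathcal M_\delta)}$ for $x\ge\mathcal M_\delta$.*

*Proof.* We have $f(\zeta)=(2\pi i)^{-1}\oint F(z)e^{z\zeta}dz$ for any contour enclosing the poles of $F$.

For (a), use the boundary of the left half-disc of radius $\varrho$. On the diameter, $\int|F|\le C\sqrt\varrho$ by Plancherel's theorem. On the arc, $|s_\ell+z|\ge\varrho/2$, so (5) gives $|B(z)e^{zx}|\le1$. By (6), the integral of $|F(z)e^{zx}|$ over the arc is also at most $C\sqrt\varrho$. The coefficient bound is Cauchy's estimate at radius $j/\varrho$.

For (b), use the boundary of $\{|z|\le2b,\ \operatorname{Re}z\le-\eta\}$. There $|s_\ell+z|\ge(1-\delta)s_\ell$, so $|B(z)|\le\exp(\mathcal M_\delta|\operatorname{Re}z|)$. Now apply (6). ∎

**A variation bound below the threshold.** Put $x_+=(1-\epsilon/2)N$.

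**Lemma 6.** *Suppose that $\mathcal M\le(1-\epsilon)N$ and $c(\log n)^2/N\le s_\ell\le b$. Let $f=c_0+f_0$ with $c_0\in\mathbb R$ and $f_0\in\mathcal E$, and put $V=\int_0^{x_+}|f'|$. Then*
$$V\le nN^{-c}\int|f|\,d\Pi,\qquad \sup_{x\ge x_+}|f_0(x)|\le n^{-2}V.$$

*Proof.* Choose $\delta$ so that $\mathcal M_\delta\le(1-3\epsilon/4)N$. In Lemma 5(b) we have $\eta N\ge c(\log n)^2$. Thus both the supremum and the $L^2$ norm of $f_0$ on $[x_+,\infty)$ are at most $n^{-3}\|f_0\|_2$. On $[0,x_+]$ we have $|f_0|\le V+|f_0(x_+)|$. It follows that $\|f_0\|_2\le2\sqrt N\,V$, which proves the second claim.

Let $d=\lceil\log n\rceil$. Partition $[0,x_+]$ at the points $x_j=(j\Delta)^2/N$, choosing $\Delta\in[d,2d]$ so that the last point is $x_+$. Since $L\le bN/2$, Lemma 5(a) applies at $x_j$ with $\varrho=2b\sqrt{N/x_j}$. The interval $J=[x_{j-1},x_j]$ satisfies
$$\varrho|J|\le8bd,\qquad |J|\ge\sqrt{x_j/N}.$$
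For a sufficiently large integer $C$, the Taylor polynomial $P$ of $f$ at $x_j$ of degree $Cd$ therefore satisfies
$$\|f-P\|_J+|J|\,\|f'-P'\|_J\le n^{-3}V.$$

Let $J'=J\cap[1/N,\infty)$, which omits at most a fraction $d^{-2}$ of $J$. By T1,
$$\int_J|P'|\le Cd^2\|P\|_{J'}\le Cd^4|J|^{-1}\int_{J'}|P|.$$
Sum over the at most $N$ intervals and absorb the approximation errors into $V$. This gives
$$V\le Cd^4\int_{1/N}^{x_+}|f(x)|\sqrt{N/x}\,dx.$$
By (4), $np(x)\sqrt{x/N}\ge N^c$ at both endpoints of this integral. The logarithm of the left side is concave in $\log x$, so the inequality holds throughout. Since $d^4=N^{o(1)}$, the first claim follows. ∎

**Construction of positive weights.** Let $\pi_n=(\log n)^2/n$. Partition $(0,x_+)$ into intervals of $\Pi$-mass between $\pi_n$ and $2\pi_n$. Add the cell $[x_+,\infty)$, whose mass exceeds $\pi_n$ by (4). Each cell $I$ corresponds to a slab or half-space of covariates. By A1 and T2, its frequency in either cohort is within a constant factor of $\Pi(I)$.

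Divide the trial frequency of each cell equally among its controls. This gives weights $v_i\asymp1/n$. By Lemma 6, uniformly over $f\in\mathbb R+\mathcal E$,
$$\Omega(f):=\sum_I\Pi(I)\operatorname{osc}_If\le(2\pi_n+2n^{-2})V\le o(1)\int|f|\,d\Pi.$$
Also $\int|f|\,d\Pi\le\Omega(f)+\sum_I\Pi(I)\inf_I|f|$. Therefore
$$\Big|\frac1{n_1}\sum_{j\in\mathcal I_1}f(R_j)-\sum_{i\in\mathcal I_0}v_if(R_i)\Big|\le C\,\Omega(f)\le\frac12\sum_{i\in\mathcal I_0}v_i|f(R_i)|.$$
By the Hahn–Banach theorem, the linear functional on the left equals $\sum_iv_iu_if(R_i)$ for some numbers $|u_i|\le1/2$. The weights $w_i=v_i(1+u_i)$ solve (2). This proves part (i).

**A separating function above the threshold.**

**Lemma 7.** *Under the conditions of Theorem 1(ii), with probability tending to one there is an $f\in\mathcal E$ such that*
$$\|f\|_2=1,\qquad f(0)=0,\qquad \max_{i\in\mathcal I_0}|f(R_i)|\le e^{-cN},\qquad \Big|\sum_{j\in\mathcal I_1}f(R_j)\Big|>e^{-N^{3/4}}.$$

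*Proof.* Condition on the controls and the auxiliary data. Reduce $\epsilon$ so that $\log(1+2\epsilon)<\sigma^2/4$. Discard levels until $\mathcal M=(1+\epsilon)N+O(1)$, so that $L\asymp N$. Put $x_0=(1+\epsilon/2)N$ and $x_1=(1+2\epsilon)N$. By (4), the Gaussian tail bound and T2, the number $m$ of controls with $R_i>x_0$ is at most $N^{1-c}$.

*Step 1: construction.* Let $j_0=\lfloor\delta L\rfloor$, where $\delta\in(0,1/2)$ is fixed and so small that
$$2\sum_{\ell>j_0}\frac{s_\ell}{|s_\ell+z|^2}\ge(1+3\epsilon/4)N\qquad\text{for }|z|\le2\delta.\tag{7}$$
For a real polynomial $P$ of degree at most $m$, consider
$$F(z)=P(z)\prod_{\ell\le j_0}\frac{s_\ell}{s_\ell+z}\prod_{\ell>j_0}\frac{s_\ell-z}{s_\ell+z}.$$
Since $m\le j_0-2$, this is the Laplace transform of some $f\in\mathcal E$ with $f(0)=0$. There are $m+1$ coefficients, so we can choose $P\ne0$ with $f(R_i)=0$ for all controls above $x_0$. Scale $P$ so that its largest coefficient has modulus one.

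*Step 2: the norm is not too small.* For $z=iy$ with $|y|\le1/N$, both products have modulus bounded below. The polynomial $t\mapsto P(it/N)$ has a coefficient of modulus at least $N^{-m}$. Expansion in Legendre polynomials shows that its norm in $L^2[-1,1]$ is at least $(CN)^{-m-1}$. Since $m\log N=o(N)$, Plancherel's theorem gives $\|f\|_2\ge e^{-o(N)}$.

*Step 3: $f$ is small on $[0,x_0]$.* Invert the transform along $z=\eta+iy$, where $0<\eta\le\delta$, and let $0\le x\le x_0$. For $|y|\le\delta$, (5) and (7) give
$$|F(z)e^{zx}|\le(m+1)e^{-\eta\epsilon N/4}.$$
For $|y|>\delta$,
$$|F(z)e^{zx}|\le(m+1)(1+|y|)^m(1+y^2/b^2)^{-j_0/2}e^{2\eta N}.$$
As $m=o(j_0)$, the integral of the last expression is at most $e^{-c_1N+2\eta N}$, where $c_1>0$ does not depend on $\eta$. Fix $\eta<c_1/4$. After rescaling to $\|f\|_2=1$, we obtain $|f|\le e^{-cN}$ on $[0,x_0]$, and hence at every control.

*Step 4: the trial sum is not small.* By Lemma 5(b), the $L^2$ norm of $f$ beyond $x_1$ tends to zero. So $|f|\ge cN^{-1/2}$ somewhere in $[x_0,x_1]$, while $|f(x_0)|\le e^{-cN}$. Split $[x_0,x_1]$ into intervals of length of order $\sqrt N$. On one of them, say $J$, we have $\operatorname{osc}_Jf\ge c/N$.

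Apply Lemma 5(a) with a constant $\varrho$. It shows that a polynomial of degree $D=\lceil N^{2/3}\rceil$ approximates $f$ on $J$ within $16^{-D}$. Suppose that, for some $t$, we had $|f-t|\le e^{-N^{3/4}}$ on half of $J$. The Remez inequality would give $\operatorname{osc}_Jf\le C2^{-D}$, a contradiction. By A1 and (4), a trial patient therefore satisfies, for every $t$,
$$\Pr\{|f(R)-t|>e^{-N^{3/4}}\}\ge c|J|\,p(x_1)\ge cN^{1/4}/n.$$
The function $f$ was chosen without the trial data. By T3, the last assertion of the lemma fails with probability $O(N^{-1/8})$. ∎

**Conclusion.** A solution of (2) would balance the function in Lemma 7. This would give $e^{-N^{3/4}}/n_1\le e^{-cN}$, which is false for large $n$. Part (ii) follows. ∎

### A.3 Proof of Theorem 2

**Feasibility.** We have $r_{n/K}/r_n\to1$, and the levels in each fold converge uniformly to the population quantiles. Theorem 1(i) therefore applies within each fold. Averaging the resulting weights in proportion to the trial fold sizes proves (i).

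**Reduction for infeasibility.** Keep only a regularly spaced subset of the landmarks. We may then assume $C_*N\le L\le3C_*N$, where the constant $C_*$ is chosen below. In this subsection, $s_\ell$ is the population quantile corresponding to $t_\ell$, and $[a,b]=[Q(0.1),Q(0.9)]$. The observed event times have a density bounded above and below on $[a,b]$. Hence $s_{\ell+1}-s_\ell\asymp1/L$, with constants independent of $C_*$.

Put $\xi_{k\ell}=\sqrt n(s_{k\ell}-s_{1\ell})$. By T4, root-$n$ convergence of the empirical quantiles, and the Gaussian tail bound, with probability tending to one,
$$\max_{k,\ell}|s_{k\ell}-s_\ell|\le n^{-1/3},\qquad \max_{k,\ell}|\xi_{k\ell}|\le\log n,\qquad \max_{i\in\mathcal I_0\cup\mathcal I_1}R_i\le CN.\tag{8}$$

**Gaussian approximation of the fold differences.** Subtract the expansions T4 for the training sets omitting folds $k$ and $1$. The terms from all other folds cancel, up to a negligible error from unequal fold sizes.

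We next replace $t_\ell$ by $s_\ell$ in the normalized martingale sums. By Doob's inequality, their oscillation on an interval of length $2n^{-1/3}$ has second moment $O(n^{-1/3})$. There are $L=n^{o(1)}$ such intervals, so the replacement costs $O_p(n^{-1/7})$.

Finally, apply T5 to each fold separately, with $\delta=n^{-1/7}$ and $\sum_i\mathbb E|V_i|^3\le CL^{3/2}n^{-1/2}$. With probability tending to one,
$$\max_{k\ge2,\ \ell}\big|\xi_{k\ell}-Z_{1\ell}+Z_{k\ell}-\eta_k^\top\chi(s_\ell)\big|\le n^{-1/8},\qquad \max_{k,\ell}(|\eta_k|+|Z_{k\ell}|)\le\log n.\tag{9}$$
Here $\eta_k=\sqrt n(\widehat\beta^{(-k)}-\widehat\beta^{(-1)})$. The sequences $(Z_{k\ell})_\ell$, $k\le K$, are independent and Gaussian. Each has independent increments of variance at least $c/L$.

**Polynomials cannot cancel the fold differences.** Let $d=\lceil\log L\rceil$. A *block* is a set of $Ad$ consecutive indices, and $W$ denotes the interval spanned by the corresponding $s_\ell$.

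**Lemma 8.** *There are an integer $A$ and a constant $C_1$, neither depending on $C_*$, with the following property. With probability tending to one, for every block and all real polynomials $P_1,\dots,P_K$ of degree at most $d$,*
$$\max_{\ell\text{ in the block}}\Big|P_1(s_\ell)+\sum_{k\ge2}P_k(s_\ell)\xi_{k\ell}\Big|\ge L^{-C_1}\max_k\|P_k\|_W.\tag{10}$$

*Proof.* Take $A\ge8$. Any half of a block contains $d+1$ points separated by at least $c|W|/d$, where $c$ does not depend on $A$. Lagrange interpolation at these points has norm at most $(2d/c)^d/d!\le L^{C_0}$ on $W$. Thus every polynomial $P$ of degree at most $d$ satisfies $|P(s_\ell)|\ge L^{-C_0}\|P\|_W$ on at least half of the block.

Set $C_1=2C_0+3$ and normalize $\max_k\|P_k\|_W=1$. If $\|P_k\|_W<L^{-C_0-1}$ for all $k\ge2$, then $\|P_1\|_W=1$, and (10) follows from (8).

Otherwise, some $k\ge2$ has $|P_k(s_\ell)|\ge L^{-2C_0-1}$ at $Ad/2$ or more indices. Fix the polynomials and deterministic values of the vectors $\eta_j$, and replace $\xi$ by its approximation in (9). Condition on the other Gaussian sequences and reveal the $Z_{k\ell}$ in order. At each of these indices, the expression in (10) has conditional standard deviation at least $cL^{-2C_0-3/2}$. It is therefore at most $2L^{-C_1}$ in modulus with conditional probability at most $1/L$. The probability that this happens throughout the block is at most $L^{-Ad/2}$.

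The polynomials in this second case, together with the vectors $|\eta_j|\le\log n$, admit an $L^{-C_1-1}$-net with at most $L^{(C_1+2)K(d+1+M)}$ points. By (9), passing to the net and to the Gaussian approximation changes the expression by less than $L^{-C_1}$. For $A\ge4(C_1+2)K$, a union bound over the net and the at most $L$ blocks tends to zero. ∎

**Pooled balance forces balance within folds.** Work on the events (8) and (10), and suppose that $w$ solves (2). Define signed measures and their transforms by
$$\nu_k=\sum_{i\in\mathcal I_0\text{ in fold }k}w_i\delta_{R_i}-\frac1{n_1}\sum_{j\in\mathcal I_1\text{ in fold }k}\delta_{R_j},\qquad F_k(z)=\int e^{-zx}d\nu_k(x).$$
Put $u_1=\sum_kF_k$, and $u_k=n^{-1/2}F_k'$ for $k\ge2$. The constraints $\sum_kF_k(s_{k\ell})=0$ become
$$u_1(s_{1\ell})+\sum_{k\ge2}\sqrt n\int_{s_{1\ell}}^{s_{k\ell}}u_k(s)\,ds=0.\tag{11}$$
Let $J$ be the middle third of $[a,b]$. We claim that, for each fixed $H>0$ and all sufficiently large $C_*$,
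$$\max_k\|u_k\|_J\le e^{-HN}.\tag{12}$$

Suppose that (12) fails at $s_0\in J$. Put $g_k(z)=u_k(z)e^{-H'N(z-s_0)^2}$. By (8), $|u_k(x+iy)|\le2e^{CN\max(-x,0)}$. For a sufficiently large constant $H'$, it follows that
$$|g_k(x+iy)|\le2\exp[H'N\{y^2-(x-s_0)^2/2\}].$$
The number $\gamma=\max_k\sup_{\mathbb R}|g_k|$ exceeds $e^{-HN}$. After enlarging $H'$, it is attained at a point $s^*$ within $(b-a)/6$ of $s_0$. Divide all $u_k$ and $g_k$ by $\gamma$. The three-lines theorem gives
$$|g_k(x+iy)|\le e^{\omega|y|}\quad\text{for }|y|\le1,\qquad \omega=(H+H'+1)N.\tag{13}$$
The constant $H'$ does not depend on $C_*$.

By (13) and Cauchy's estimate, $|u_k'|\le CNe^{H'N(s_\ell-s_0)^2}$ within distance $1/N$ of $s_\ell$. Together with (8) and (11), this yields
$$\Big|g_1(s_\ell)+\sum_{k\ge2}g_k(s_\ell)\xi_{k\ell}\Big|\le n^{-1/4}\qquad\text{for all }\ell.$$
Take a block whose interval $W$ contains $s^*$, so that $|W|\le CAd/L$. Let $P_k$ be the Taylor polynomial of $g_k$ at $s^*$ of degree $d$. Cauchy's estimate at radius $d/\omega$ gives
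$$\|g_k-P_k\|_W\le2e^d(CA\omega/L)^{d+1}\le L^{-C_1-2}$$
once $C_*$ is large enough. The left side of (10) is then at most $n^{-1/4}+KL^{-C_1-2}\log n<L^{-C_1}$. But $\max_k|P_k(s^*)|=1$. This contradicts (10) and proves (12).

**Conclusion.** Take $\lceil bN\rceil$ equally spaced auxiliary levels $\tilde s_j$ spanning $J$. They satisfy $2\sum_j1/\tilde s_j\ge2N$. Apply Lemma 7 to fold 2 with these levels, and write the resulting function as $f(x)=\sum_jc_je^{-\tilde s_jx}$. With probability tending to one, every solution of (2) satisfies
$$\Big|\int f\,d\nu_2\Big|\ge e^{-2N^{3/4}}/n_1-e^{-cN}>e^{-N}.\tag{14}$$
Taking residues in (6) and using the equal spacing gives
$$|c_j|\le\sqrt{2\tilde s_j}\prod_{i\ne j}\frac{\tilde s_i+\tilde s_j}{|\tilde s_i-\tilde s_j|}\le e^{H_0N},$$
where $H_0$ depends only on $a$ and $b$. Choose $H=H_0+2$, and then choose $C_*$ so that (12) holds. Since $\sum_jc_j=f(0)=0$,
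$$\Big|\int f\,d\nu_2\Big|=\Big|\sum_jc_j\{F_2(\tilde s_j)-F_2(\tilde s_1)\}\Big|\le CN\sqrt n\,e^{(H_0-H)N}<e^{-N}.$$
This contradicts (14), so (2) has no solution. ∎

### A.4 Proof of Theorem 3

**From survival curves to hazard ratios.** Let $\mu$ be the trial law of $R$. By A1, its density $\mu'$ is within constant factors of $p$. Put
$$S(t)=\int e^{-tx}d\mu(x),\qquad S_w(t)=\mathbb E_0(we^{-tR}),\qquad v=S_w/S-1.$$
Let $y_0=G_0S$ and $y_1=e^{\theta_{ATT}}G_1S^{\exp(\theta_{ATT})}$, and define
$$\kappa(t,u)=\{(1+u)/y_1(t)+1/y_0(t)\}^{-1}.$$
The weighted control hazard equals the target hazard minus $v'/(1+v)$. By A3, the population score at the true parameter is
$$U_w(\theta_{ATT})=\int_0^\tau\kappa(t,v(t))v'(t)\,dt=\int_0^{v(\tau)}\kappa(\tau,u)\,du+\int_0^\tau\!\!\int_0^{v(t)}\{-\partial_t\kappa(t,u)\}\,du\,dt.$$
For $|u|\le1/2$, the function $-\partial_t\kappa=\kappa^2\{(1+u)(1/y_1)'+(1/y_0)'\}$ is bounded below by a positive constant and above by an integrable function of $t$.

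The score is decreasing in $\theta$ with bounded slope. If $|v|\le1/2$, the slope is also bounded away from zero for $|\theta-\theta_{ATT}|\le1$. Hence, when $\|S_w-S\|_{[0,\tau]}$ is sufficiently small,
$$|\theta(w)-\theta_{ATT}|\le C\|S_w-S\|_{[0,\tau]}.\tag{15}$$
When $S\le S_w\le3S/2$, we also have
$$|\theta(w)-\theta_{ATT}|\ge c\int_0^\tau(S_w-S)\,dt.\tag{16}$$

**Upper bounds.**

**Lemma 9.** *Let $\nu$ and $\mu$ be any probability laws on $(0,\infty)$ whose Laplace transforms agree at the levels, and let $\Delta(t)=\int e^{-tx}d(\nu-\mu)(x)$. Then $|\Delta(t)|\le2|B(t)|$ for $t>0$. If $j$ distinct levels lie in $(t,s']$, then also*
$$|\Delta(t)|\le e^{-j/6}+\mu\{x>j/(2s')\}.$$

*Proof.* The function $\Delta$ is analytic and bounded by 2 in the right half-plane, and it vanishes at the levels. The maximum principle applied to $\Delta/B$ gives the first bound.

For the second, let $Z=\sum_\ell E_\ell/s_\ell$ over the $j$ levels, where the $E_\ell$ and $E_0$ are independent standard exponential variables. Let $\Phi$ and $\Phi_t$ be the distribution functions of $Z$ and $Z+E_0/t$. By partial fractions, $\Phi\in\mathbb R+\mathcal E$ and
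$$\Phi_t(x)+e^{-tx}\prod_\ell\frac{s_\ell}{s_\ell-t}\in\mathbb R+\mathcal E.$$
The product is at least one, so $|\Delta(t)|\le|\int\Phi_t\,d(\nu-\mu)|$. Since $0\le\Phi_t\le\Phi$ and $\int\Phi\,d\nu=\int\Phi\,d\mu$, this is at most $\int\Phi\,d\mu$. Chernoff's bound gives $\Phi\{j/(2s')\}\le e^{-j/6}$, which completes the proof. ∎

For levels in $[a,b]$, use the first bound on $[a,\tau]$ and the second on $(0,a)$. This gives
$$\|\Delta\|_{[0,\tau]}\le2e^{-cL}+\mu\{x>L/(2b)\}.\tag{17}$$
The log-normal tail and (15) prove the upper bound in (i).

For (ii), let $m=\lfloor L^{1/3}\rfloor$ and place $m^2$ levels in each interval $(2^{-i}\tau,2^{1-i}\tau]$, $i\le m$. For $t\in(2^{-m}\tau,\tau]$ we have $|B(t)|\le3^{-m^2}$. For smaller $t$, the second bound of Lemma 9 applied to the lowest interval gives $|\Delta(t)|\le e^{-cm^2}$. Now use (15).

**Lower bounds.** For $0<\eta\le1/2$, define
$$B_\eta(z)=\prod_\ell\frac{s_\ell-z}{s_\ell+2\eta+z},\qquad \Psi(z)=\frac{ze^{-z}}{(1+z)^3}B_\eta(z)^2.$$
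The function $\Psi$ is the Laplace transform of a real function $\psi$ supported on $[1,\infty)$. Since $|B_\eta|\le1$ for $\operatorname{Re}z\ge-\eta$, inversion along $\operatorname{Re}z=-\eta$ gives $|\psi(x)|\le Ce^{-\eta x}$.

Put $\alpha=c\inf_{x\ge1}p(x)e^{\eta x}$, with $c$ so small that $\alpha|\psi|\le\mu'/2$. Splitting the infimum at $x=\eta^{-1}\log^3(1/\eta)$ shows that, as $\eta\to0$,
$$\alpha\ge\exp\{-(1+o(1))\log^2(1/\eta)/(2\sigma^2)\}.$$
Consider the weight
$$w(X)=q(X)\{1+\alpha\psi(R)/\mu'(R)\}.\tag{18}$$
It lies between $q/2$ and $3q/2$, and $S_w-S=\alpha\Psi\ge0$. It is calibrated because $\Psi(0)=\Psi(s_\ell)=0$. By (16),
$$\mathcal B\ge c\,\alpha\int_0^\tau tB_\eta(t)^2\,dt.\tag{19}$$

For (i), take $\eta=1/L$. Then $B_\eta(t)\ge\{1-4/(aL)\}^L\ge c$ on $[0,1/L]$. The integral in (19) is at least $cL^{-2}$, which gives the lower bound.

For (ii), take $\eta=\exp(-L^{1/3})$ and use the identity
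$$\int_0^\infty\log\Big|\frac{s+y}{s-y}\Big|\,\frac{dy}y=\frac{\pi^2}2,\qquad s>0.$$
Apply it with $s=s_\ell+\eta$ and $y=t+\eta$. Under the probability measure on $[\eta,\tau]$ proportional to $dt/(t+\eta)$, the mean of $-\log|B_\eta|$ is at most $CL/\log(1/\eta)=CL^{2/3}$. Jensen's inequality bounds the integral in (19) below by $\eta^2\exp(-CL^{2/3})$, whatever the levels.

**Conclusion.** It remains to prove (iii). Put $x_0=a^{-1}\log(1/\varepsilon)$, and use (18) with
$$\psi=1_{[x_0,x_0+1]}-1_{(x_0+1,x_0+2]},\qquad \alpha=c\,p(x_0+2).$$
Then $S_w(t)-S(t)=\alpha e^{-tx_0}(1-e^{-t})^2/t$, which is at most $\varepsilon$ for $t\ge a$. By (16), the bias is at least $c\,p(x_0+2)/x_0^2$, which has the stated order. ∎

### A.5 Proof of Corollary 4

**Size of the weights.** Theorem 1(i) applies in each fold. For choice (ii), this uses $\mathcal M=O(2^m\log n)=o(r_n)$ and $2^{-m}b\ge(\log n)^2/r_n$. Thus there is a feasible vector with squared norm $O(1/n)$. The selected vector is at least as close to the baseline, so $\sum_iw_i^2=O_p(1/n)$.

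**Balance of the survival curves.** In each fold, apply Lemma 9 to the weighted control law and the empirical trial law of the fitted risks.

For choice (i), the levels are distinct and lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. The bound (17) is $o_p(n^{-1/2})$, because a trial patient has fitted risk above $cL$ with conditional probability $o_p(n^{-1/2})$.

For choice (ii), the first bound of Lemma 9 is at most $2\cdot3^{-3\log n}$ for $t\in(2^{-m}b,\tau]$. For smaller $t$, the second bound is $n^{-1/2}+O_p(n^{-0.7})$.

The gradient of $\exp(-te^{\beta^\top X})$ in $\beta$ has norm at most $|X|$, and $\sum_iw_i|X_i|=O_p(1)$ by Cauchy–Schwarz. Replacing the fitted coefficient by $\beta$ therefore costs $O_p(n^{-1/2})$. The trial average is within $O_p(n^{-1/2})$ of $S$ uniformly in $t$. Consequently, in each fold,
$$\sup_{t\le\tau}\Big|\sum_iw_i\exp(-te^{\beta^\top X_i})-S(t)\Big|=O_p(n^{-1/2}).$$

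**Conclusion.** Given all covariates, the baseline weights and the outcomes in the other folds, the weights in a fold are fixed and its outcomes are independent. Symmetrization and Doob's inequality bound the expected uniform deviation of its weighted counting and at-risk processes from their conditional means by $C(\sum_iw_i^2)^{1/2}$.

By independent censoring and the last display, these processes are within $O_p(n^{-1/2})$ of their limits under the true weight $q$. The trial processes converge at the same rate. Integration by parts shows that the Cox score is within $O_p(n^{-1/2})$ of $U_q$, uniformly for $\theta$ near $\theta_{ATT}$. The score is monotone, and $U_q$ has a simple root at $\theta_{ATT}$. Hence $\widehat\theta-\theta_{ATT}=O_p(n^{-1/2})$. ∎
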